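# Sections of convex functions without doubling: the maximal theorem and estimates for the linearized Monge–Ampère equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary finite convex function $f$ on $\mathbb R^n$, we show that the centered maximal operator over the sections of $f$ is of weak type $(1,1)$ for the Monge–Ampère measure, with a constant depending only on $n$. Where $f$ is smooth with positive definite Hessian, we prove three a priori estimates for the linearized Monge–Ampère operator. The first is a weak Harnack inequality with optimal exponent, whose constant depends only on $n$ and the normalized mass of the one section considered. The second is a Hölder estimate between any two given heights, valid outside a prescribed small fraction of the total mass when that mass is finite. The third consists of weak $L^1$ and $L^p$ bounds, $1<p\le2$, for the Hessian relative to $f$ in the Dirichlet problem on smooth bounded convex domains. In the last two, the constants do not depend on $f$.

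**Keywords.** Convex functions, Fenchel conjugate, sections, Monge–Ampère measure, maximal function, weak Harnack inequality.

## 1 Introduction

Goebel and Rockafellar [8] showed that conjugacy preserves the class of essentially differentiable convex functions that have a locally Lipschitz gradient and are essentially locally strongly convex. The small sections of such a function, the sets on which it lies below an affine function, are locally comparable to balls. Classical real analysis and elliptic theory then apply, with constants depending on the local moduli.

Caffarelli and Gutiérrez replaced these moduli by affine invariant conditions on the Monge–Ampère measure $\mu$. They proved the maximal theorem for sections under a doubling condition [4]; see also [1]. Under a stronger condition, they proved the Harnack inequality and Hölder estimates for the linearized Monge–Ampère equation [5]. Maldonado [15] showed that doubling suffices there too. Second derivative estimates are known with a small exponent when the density of $\mu$ lies between two positive constants [11], and with large exponents when it is also continuous [10]. All these results constrain $\mu$ at every location and every small scale. We ask what is true for every convex function, a question that, as far as we know, has not been answered.

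The maximal theorem turns out to need no condition on $\mu$ at all (Theorem 4.1), although sections satisfy no covering theorem of Besicovitch type. The full Harnack inequality does not survive. However, for smooth $f$ with positive definite Hessian, the weak Harnack inequality on a section requires only a bound on one number attached to that section (Theorem 4.4). When $\mu$ is finite, such a bound holds automatically for most sections of each height (Theorem 4.3). Together these give a Hölder estimate, outside a set of small mass, with an exponent independent of $f$ (Theorem 4.6). Finally, Theorem 4.7 gives second derivative estimates on convex domains with constants independent of $f$. The main device is passage to the conjugate $f^*$, which turns $\mu$ into Lebesgue measure.

## 2 Background

Throughout, $n\ge2$, $\mathbb B$ is the closed unit ball, and $f:\mathbb R^n\to\mathbb R$ is convex with conjugate $f^*$. We assume that $Y=\operatorname{int}\operatorname{dom}f^*$ is nonempty; otherwise the measure $\mu$ below vanishes. The function
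$$D(x,y)=f(x)+f^*(y)-x\cdot y$$
is nonnegative and vanishes exactly when $y\in\partial f(x)$. For $t>0$, the *sections* of $f$ and of $f^*$ are
$$S(y,t)=\{x\mid D(x,y)<t\},\qquad S^*(x,t)=\{y\mid D(x,y)\le t\}.$$
For $y\in Y$, the set $S(y,t)$ is bounded, open and convex. Each $S^*(x,t)$ is a convex body, and convexity gives
$$S^*(x,st)\subset z_0+s\,(S^*(x,t)-z_0)\qquad(s\ge1,\ z_0\in\partial f(x)).\tag{1}$$
In particular, $\operatorname{vol}S^*(x,t)$ is continuous in $t$. We will often use that $D(x,\cdot)-D(x',\cdot)$ is affine on $\operatorname{dom}f^*$, with gradient $x'-x$.

The *Monge–Ampère measure* $\mu(E)=\operatorname{vol}\partial f(E)$ is the image of Lebesgue measure on $Y$ under $\nabla f^*$. It is positive and finite on each $S(y,t)$ with $y\in Y$. The *normalized mass* of a section is the affine invariant
$$\Lambda(y,t)=t^{-n}\,\mu(S(y,t))\operatorname{vol}S(y,t).$$
The doubling condition of [4] implies that $\Lambda$ is bounded over all sections. For these facts see [18] and [9, Chapters 1 and 3].

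A convex function given only on an open convex set can be restricted to a compact convex subset $K$ and extended by the supremum of its supporting affine functions at points of $K$. This changes neither $\mu$ on $\operatorname{int}K$ nor the sections compactly contained there, and it makes $Y$ bounded. So the results below also apply locally.

Call $f$ *regular* on a bounded open set $\Omega$ if it is $C^\infty$ with positive definite Hessian $Hf$ near $\operatorname{cl}\Omega$. Then $d\mu=\det Hf\,dx$ on $\Omega$, and we write
$$Lu=\operatorname{tr}\big((Hf)^{-1}Hu\big),\qquad |a|_f^2=(Hf)^{-1}a\cdot a .$$
Cofactor matrices of Hessians are divergence free, so $(\det Hf)Lu=\operatorname{div}(\operatorname{cof}Hf\,\nabla u)$. When $\partial\Omega$ is smooth, the following facts are standard.

- There is a positive symmetric Green function $G$, infinite on the diagonal, such that $v(z)=\int G(z,\cdot)h\,d\mu$ solves $-Lv=h$ with $v=0$ on $\partial\Omega$. It increases with $\Omega$.
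- The Aleksandrov maximum principle [7, Theorem 9.1] gives $\max|v|\le C(n)\operatorname{diam}\Omega\,\|h\|_{L^n(\mu)}$. Equivalently,
$$\|G(z,\cdot)\|_{L^{n/(n-1)}(\mu)}\le C(n)\operatorname{diam}\Omega.\tag{2}$$
- For bounded measurable $g$ there is $w\ge0$, vanishing on $\partial\Omega$ and belonging to $W^{2,q}(\Omega)$ for all $q<\infty$, such that $Lw+g\le0$ a.e., with equality a.e. on $\{w>0\}$. This is the solution of the obstacle problem [13, Chapter IV].

We also need the Brascamp–Lieb inequality [3], [14]. If $K$ is a convex body, $V$ is smooth with positive definite Hessian near $K$, and $U$ is $C^1$ near $K$, then
$$\min_a\int_K(U-a)^2e^{-V}dy\le\int_K(HV)^{-1}\nabla U\cdot\nabla U\,e^{-V}dy.\tag{3}$$

A convex body $Q$ with centroid $b$ satisfies $-(Q-b)\subset n(Q-b)$ and $\operatorname{vol}Q\cdot\operatorname{vol}(Q-b)^\circ\le(\operatorname{vol}\mathbb B)^2$, where $^\circ$ denotes the polar [20]. Call $\frac12(Q+b)$ the *core* of $Q$. The next lemma is a version of the cap estimates of Ewald, Larman and Rogers [6] and Bárány and Larman [2].

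**Lemma 2.1** *Let $Q=S^*(x,\tau)$ and $Q'=S^*(x',\tau')$, with $\tau'\le\tau$, have intersecting cores. Let $b$ be the centroid of $Q$, and put $k=16(2n+1)^2+2$. Then*
$$2Q'-Q'\subset b+k(Q-b)\qquad\text{and}\qquad Q'\subset S^*(x,k\tau).$$

**Proof.** Put $N=2n+1$ and $\Delta=Q-Q$, and let $z$ lie in both cores. Take $w\in Q'$ and $v=(w-z)/N$. Then $z\pm v\in Q'$. Indeed, with the centroid of $Q'$ as origin,
$$z-v=\tfrac{n+1}N(2z)+\tfrac nN(-w/n)$$
is a convex combination of points of $Q'$. The same statement holds for $Q$.

The second differences of $D(x,\cdot)$ and $D(x',\cdot)$ agree, so
$$D(x,z+v)+D(x,z-v)\le 2D(x,z)+2\tau'\le4\tau .$$
By (1), $z+v=z_0+4(z_1-z_0)$ with $z_0,z_1\in Q$. Hence $v\in4\Delta$, and $Q'\subset z+4N\Delta$. It follows that $2Q'-Q'\subset b+(12N+1)\Delta$. Since $\Delta\subset(n+1)(Q-b)$, the first inclusion holds.

The affine function $\ell=D(x,\cdot)-D(x',\cdot)$ satisfies $\ell\le\tau$ on $Q$ and $\ell(z)\ge-\tau$. For $w\in Q$ we have $z\pm(w-z)/N\in Q$, so $|\nabla\ell\cdot(w-z)|\le2N\tau$. Thus $|\nabla\ell\cdot v|\le4N\tau$ for $v\in\Delta$, and $\ell\le(16N^2+1)\tau$ on $Q'$. This gives the second inclusion. ∎

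## 3 Examples

For $f=\frac12|\cdot|^2$, sections are balls, $\mu$ is Lebesgue measure and $L$ is the Laplacian. The examples below show which features of this case cannot be expected in general. The first two concern maximal functions.

**Example 3.1** Let $f(x)=\max\{|x|,2|x|-1\}$. If $0<|x|<1$, the sections $S(\nabla f(x),t)$ contain the origin and shrink to a segment as $t\searrow0$. If averages are taken with respect to Lebesgue measure, the centered maximal function of a point mass at the origin is therefore infinite at all such $x$. So the choice of measure matters, and sections obey no Besicovitch covering theorem.

**Example 3.2** Let $f(x)=\frac12|x|^2+m(|x|-1)_+$. For $|y|=\frac12$ and $t$ slightly larger than $\frac18$, the section $S(y,t)$ contains $0$ and $2y$ and has mass less than $\operatorname{vol}\mathbb B$. These sections cover the unit sphere, whose mass is $((m+1)^n-1)\operatorname{vol}\mathbb B$. Letting $m\to\infty$ shows that the *uncentered* maximal operator has no universal weak type bound, even for $\mu$.

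The remaining examples concern $L$.

**Example 3.3** Let $f(x)=|x|^{2m}+\delta|x|^2$ and $u(x)=x_1$, so that $Lu=0$. As $\delta\searrow0$, the ratio of the oscillations of $u$ on $S(0,t)$ and $S(0,1)$ tends to $t^{1/(2m)}$. Thus no Hölder exponent works for all $f$ and all slopes $y$.

**Example 3.4** Let $f(x)=\sqrt{\varepsilon^2+|x|^2}$. The open unit ball is a section $S(0,t)$ whose normalized mass stays bounded as $\varepsilon\searrow0$. With $r=|x|$, we have $Lv=f\cdot(\Delta v+\varepsilon^{-2}r^2v_{rr})$.

Fix $\delta>0$ and a smooth positive function $b$ on the sphere with maximum $1$ and mean less than $\delta$. Let $Lu=0$ in the ball, with boundary values $b$. By rotation invariance, $u(0)<\delta$. The function
$$v=(r-\tfrac18)_+^3\,b(x/r)+\delta(r^2-1)$$
satisfies $v_{rr}\ge2\delta$, so $Lv\ge0$ for small $\varepsilon$. Hence $u\ge v$, and $\max_{r=1/4}u\ge8^{-3}-\delta$. A bound on the normalized mass of a section therefore does not give the full Harnack inequality.

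**Example 3.5** Let $f(x)=\frac\varepsilon2|x|^2+\kappa(|x|)$, where $\kappa$ is smooth, convex, zero on $[0,1]$ and positive beyond. Put $\rho(s)=\varepsilon s+\kappa'(s)$, let $R$ be the radius of $S(0,1)$, and set
$$u(x)=\int_{|x|}^R s^n\rho(s)^{1-n}ds .$$
Then $u$ is smooth and nonnegative on $S(0,1)$, and $(\det Hf)Lu=-n$. As $\varepsilon\searrow0$, both $\Lambda(0,1)$ and $\inf_{S(0,1/2)}u$ stay bounded. But $u\ge\frac38\varepsilon^{1-n}$ on $\frac12\mathbb B$, a set of mass $\varepsilon^n\operatorname{vol}(\frac12\mathbb B)$. So $\int_{S(0,1/2)}u^p\,d\mu\to\infty$ whenever $p>n/(n-1)$.

**Example 3.6** In the plane, let $f(x)=|x|^q/q$ with $q>2$. Define $\gamma\in(2,\min\{q,4\})$ by $\gamma(\gamma-1)/(q-1)+\gamma=4$. Then $u=r^\gamma\cos2\theta$ satisfies $Lu=0$ away from $0$. The relative Hessian
$$H_fu=(Hf)^{-1/2}\,Hu\,(Hf)^{-1/2}$$
is homogeneous of degree $\gamma-q$, and $d\mu=(q-1)r^{2q-3}dr\,d\theta$.

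Put $p=(2q-2)/(q-\gamma)$ and $u_\varepsilon(x)=\chi(x)(1-\chi(x/\varepsilon))u(x)$, where $\chi$ is smooth, supported in the open unit disc and equal to $1$ near $0$. By scaling, $\int|Lu_\varepsilon|^pd\mu$ stays bounded, while $\int|H_fu_\varepsilon|^pd\mu$ grows like $\log(1/\varepsilon)$. We can make $f$ regular by changing it near $0$, where $u_\varepsilon$ vanishes. As $q$ varies, $p$ takes every value in $(2,\infty)$. So no universal $L^p$ estimate for $H_fu$ holds with $p>2$.

## 4 Main results

For a Borel measure $\nu\ge0$ on $\mathbb R^n$ and $y\in Y$, let
$$M\nu(y)=\sup_{t>0}\frac{\nu(S(y,t))}{\mu(S(y,t))}.$$
Rational $t$ suffice, so $M\nu$ is a Borel function. Since $\mu$ is the image of Lebesgue measure on $Y$, measuring a set of slopes $y$ by volume amounts, for differentiable $f$, to measuring the corresponding centers by $\mu$.

**Theorem 4.1** *There is a constant $C(n)$ such that, for every convex $f:\mathbb R^n\to\mathbb R$, every finite Borel measure $\nu\ge0$ and every $\lambda>0$,*
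$$\operatorname{vol}\{y\in Y\mid M\nu(y)>\lambda\}\le\frac{C(n)}\lambda\,\nu(\mathbb R^n).$$

The proof assigns a territory in $Y$ to each point mass, somewhat as in the allocations of [12]. Shrinking the territories toward $y$ then places them inside $\partial f(S(y,t))$.

**Proof.** We first show that, for $Q=S^*(x,\tau)$ and $y\in Y$,
$$y\notin2Q-Q\ \text{ and }\ x\in S(y,t)\quad\Longrightarrow\quad\tfrac12(Q+y)\subset\partial f(S(y,t)).\tag{4}$$
Let $w\in Q$ and $z=\frac12(w+y)$. Then $z\in Y$, and $z\notin Q$ because $y=2z-w$. Pick $x'\in\partial f^*(z)$. The affine function $\ell=D(x,\cdot)-D(x',\cdot)$ satisfies $\ell(z)=D(x,z)>\tau$ and $\ell(w)\le\tau$. Hence $\ell(y)=2\ell(z)-\ell(w)>0$, that is, $D(x',y)<D(x,y)<t$. Thus $x'\in S(y,t)$ and $z\in\partial f(x')$, which proves (4).

Suppose now that $\nu=\sum m_i\delta_{x_i}$ is a finite sum with distinct points $x_i$, and put $a=(2^n+1)/\lambda$. We may assume $\operatorname{vol}Y>a\,\nu(\mathbb R^n)$, since otherwise there is nothing to prove. Call $x_i$ *heavy* if $\mu(\{x_i\})\ge am_i$, and *light* otherwise. List the light points as $x_1,\dots,x_J$.

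As $\tau$ runs over $(0,\infty)$, the volume of $S^*(x_i,\tau)$ increases continuously from $\mu(\{x_i\})$ to $\operatorname{vol}Y$. We can therefore choose $\tau_1,\dots,\tau_J>0$ successively so that the sets $Q_i=S^*(x_i,\tau_i)$ satisfy
$$\operatorname{vol}\Big(Q_i\setminus\bigcup_{j<i}Q_j\Big)=am_i.\tag{5}$$

Let $E=\bigcup_i(2Q_i-Q_i)$. Go through the $Q_i$ in order of decreasing $\tau_i$, selecting each one whose core misses the cores already selected. By Lemma 2.1, the $k$-fold dilates of the selected bodies cover $E$. Their cores are disjoint, so
$$\operatorname{vol}E\le(2k)^n\operatorname{vol}\bigcup_iQ_i\le(2k)^na\,\nu(\mathbb R^n).$$

Take $y\in Y\setminus E$ and $S=S(y,t)$. Let $W$ be the union of those $Q_i$ with $x_i\in S$. By (4), $\frac12(W+y)\subset\partial f(S)$. Together with (5), this gives
$$a\sum_{x_i\in S\text{ light}}m_i\le\operatorname{vol}W\le2^n\mu(S).$$
The corresponding quantity for the heavy points is at most $\mu(S)$. Hence $\nu(S)\le\lambda\mu(S)$. This proves the theorem for finite sums, with $C(n)=(2^n+1)(2k)^n$.

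A general $\nu$ is a weak limit of finite sums $\nu_j$ of the same total mass. Sections of $f$ are open, so $\nu(S)\le\liminf\nu_j(S)$, and hence $M\nu\le\liminf M\nu_j$. Fatou's lemma completes the proof. ∎

**Corollary 4.2** *For every convex $f:\mathbb R^n\to\mathbb R$ and $1<p<\infty$,*
$$\int_YM(|g|\mu)^p\,dy\le C(n,p)\int|g|^p\,d\mu .$$
*If $g\in L^1(\mu)$, then for almost every $y\in Y$ the $\mu$-average of $g$ over $S(y,t)$ tends to $g(\nabla f^*(y))$ as $t\searrow0$.*

**Proof.** The inequality follows by Marcinkiewicz interpolation with the obvious $L^\infty$ bound. Wherever $f^*$ is differentiable, $S(y,t)$ shrinks to the point $\nabla f^*(y)$. So the limit holds for continuous $g$ with compact support. These functions are dense in $L^1(\mu)$, and Theorem 4.1 extends the limit to all $g$. ∎

The next result says that the bound on $\Lambda$ which doubling provides for all sections holds, with no condition on the local behavior of $\mu$, for most sections of any given height.

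**Theorem 4.3** *Let $f:\mathbb R^n\to\mathbb R$ be convex with $\operatorname{vol}Y<\infty$, and let $0<\beta<1/n$. Then for every $t>0$,*
$$\int_Y\Lambda(y,t)^\beta\,dy\le C(n,\beta)\operatorname{vol}Y.$$

**Proof.** Choose a maximal family of sections $S^*(x_i,t)$ with pairwise disjoint cores. It is countable. Put $P_i=S^*(x_i,kt)$. By Lemma 2.1, every $S^*(x,t)$ lies in some $P_i$. By (1),
$$\sum_i\operatorname{vol}P_i\le(2k)^n\operatorname{vol}Y.\tag{6}$$
If $x\in S(y,t)$, then $S^*(x,t)$ contains both $y$ and $\partial f(x)$. Therefore
$$\mu(S(y,t))\le\sum_{i:\,y\in P_i}\operatorname{vol}P_i.\tag{7}$$

Let $b_i$ be the centroid of $P_i$. For $y\in\operatorname{int}P_i$, let $\theta=\theta_i(y)\in(0,1]$ be the largest number such that $y\in b_i+(1-\theta)(P_i-b_i)$. Then $y+\theta(P_i-b_i)\subset P_i$. For $x\in S(y,t)$, the affine function $D(x_i,\cdot)-D(x,\cdot)$ is at most $kt$ on $P_i$ and at least $-t$ at $y$. Its gradient $x-x_i$ thus belongs to $(k+1)t\,\theta^{-1}(P_i-b_i)^\circ$. Consequently,
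$$\operatorname{vol}S(y,t)\cdot\operatorname{vol}P_i\le C(n)\,t^n\theta_i(y)^{-n}.$$
Combining this with (7) and using $\beta<1$, we get for almost every $y$
$$\Lambda(y,t)^\beta\le C(n)\sum_{i:\,y\in P_i}\theta_i(y)^{-n\beta}.$$
Finally,
$$\int_{P_i}\theta_i^{-n\beta}dy=\operatorname{vol}P_i\int_0^1ns^{n-1}(1-s)^{-n\beta}ds .$$
The last integral is finite, and (6) completes the proof. ∎

We turn to the operator $L$.

**Theorem 4.4** *Let $y\in Y$, let $f$ be regular on $S=S(y,t)$, and suppose that $\Lambda(y,t)\le\Lambda_0$. Put $S'=S(y,t/2)$. If $u\in C^2(\operatorname{cl}S)$, $u\ge0$ and $Lu\le0$, then*
$$\Big(\frac1{\mu(S')}\int_{S'}u^{n/(n-1)}d\mu\Big)^{(n-1)/n}\le C(n,\Lambda_0)\inf_{S'}u .$$

Nothing is assumed about the masses of smaller sections. Examples 3.5 and 3.4 show that the exponent is optimal, and that even for solutions the left side cannot be replaced by a supremum.

The proof uses sliding paraboloids, as in [19], and Moser's logarithmic estimate. Combining the divergence and nondivergence forms of $L$ in this way follows Maldonado [15]. Here the iteration over small sections is replaced by inequality (3) for $f^*$ and the symmetry of the Green function.

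**Proof.** The statement is unchanged by affine changes of variable, by adding affine functions to $f$, and by multiplying $f$ by a positive constant. By John's theorem, we may thus assume that $f\ge0=f(0)$, $y=0$, $t=1$, and that $S$ contains a unit ball and has diameter at most $2n$. Write $S_s=\{f<s\}$. Constants $C$ depend only on $n$ and $\Lambda_0$; in particular, $\mu(S)\le C$.

Put $r=1/(64n)$, so that $|w\cdot(x-x')|\le\frac1{32}$ for $w\in r\mathbb B$ and $x,x'\in\operatorname{cl}S$. Minimizing $f(x)-w\cdot x$ over $\operatorname{cl}S$ shows that $r\mathbb B\subset\nabla f(S_{1/2})$. Hence $\mu(S_{1/2})\ge\operatorname{vol}(r\mathbb B)$.

Fix $x_0\in S_{1/2}$. In Steps 1–3 we assume $u>0$ on $\operatorname{cl}S$.

*Step 1: $u$ is small on a set of definite mass.* Scale $u$ so that $u(x_0)=\frac1{16}$. For $w\in r\mathbb B$, let $x$ minimize $f(x)+u(x)-w\cdot x$ over $\operatorname{cl}S$. Comparison with $x_0$ gives $f(x)+u(x)<\frac34$. So $x\in S_{3/4}$, $u(x)\le12u(x_0)$, $\nabla(f+u)(x)=w$ and $H(f+u)(x)\ge0$. Wherever $H(f+u)\ge0$, the arithmetic-geometric mean inequality gives
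$$\det H(f+u)\le(1+Lu/n)^n\det Hf\le\det Hf.$$
The area formula now yields
$$\mu\{x\in S_{3/4}\mid u(x)\le12u(x_0)\}\ge\operatorname{vol}(r\mathbb B).\tag{8}$$

*Step 2: convex sets of slopes.* For $z\in\nabla f(S_{3/4})$, put $K_z=\operatorname{con}(\{z\}\cup r\mathbb B)$. We claim that
$$K_z\subset\nabla f(S_{7/8}).\tag{9}$$
Write $z=\nabla f(x_1)$ with $x_1\in S_{3/4}$. Take $w\in r\mathbb B$, $0\le s<1$ and $x_s\in\partial f^*((1-s)w+sz)$. Then $x_s$ minimizes
$$(1-s)(f(x)-w\cdot x)+s(f(x)-z\cdot x),$$
while $x_1$ minimizes the second term. Hence
$$f(x_s)-w\cdot x_s\le f(x_1)-w\cdot x_1<\tfrac{25}{32}.$$
The convex set $\{x\mid f(x)-w\cdot x<\frac{25}{32}\}$ contains $0$ and misses $\partial S_{7/8}$, so it lies in $S_{7/8}$. This proves (9).

It follows that $\operatorname{vol}K_z\le\mu(S)\le C$, and therefore $|z|\le C$. Since $f^*(\nabla f(x))\le x\cdot\nabla f(x)$, we also have $0\le f^*\le C$ on $K_z$.

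*Step 3: the oscillation of $\log u$.* Let $\eta=1-f$. Multiply $Lu\le0$ by $\eta^2/u$, integrate by parts, and use the Cauchy–Schwarz inequality. Since $L\eta=-n$, we obtain
$$\int_S\eta^2|\nabla\log u|_f^2\,d\mu\le4\int_S|\nabla\eta|_f^2\,d\mu=4n\int_S\eta\,d\mu\le C.$$
Put $U=\log u\circ\nabla f^*$. At the point $\nabla f(x)$, the quantity $(Hf^*)^{-1}\nabla U\cdot\nabla U$ equals $|\nabla\log u(x)|_f^2$. Apply (3) on $K_z$ with $V=f^*$. Step 2 and the bound $\eta\ge\frac18$ on $S_{7/8}$ give $\min_a\int_{K_z}(U-a)^2dy\le C$. Every $K_z$ contains $r\mathbb B$ and has volume at most $C$. So, with $a$ the mean of $U$ over $r\mathbb B$,
$$\int_{K_z}(U-a)^2dy\le C\qquad\text{for all }z\in\nabla f(S_{3/4}).\tag{10}$$

*Step 4: an estimate in measure.* We claim that for each $\delta>0$ there is $A=A(n,\Lambda_0,\delta)$ such that
$$\mu\{x\in S_{3/4}\mid u(x)>Au(x_0)\}\le\delta.\tag{11}$$
By considering $u+\varepsilon$ and letting $\varepsilon\searrow0$, we may assume $u>0$. We may also assume $\delta<\operatorname{vol}(r\mathbb B)$.

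Let $W$ be the union of all the sets $K_z$. Then $\nabla f(S_{3/4})\subset W$ and $\operatorname{vol}W\le C$. Given $\theta\in(0,1)$, take a $\theta r$-net $z_1,\dots,z_J$ in $\nabla f(S_{3/4})$, with $J$ bounded in terms of $n,\Lambda_0,\theta$. Each point of $W$ lies in some $K_{z_j}+\theta r\mathbb B$, and
$$(1-\theta)(K_{z_j}+\theta r\mathbb B)\subset(1-\theta)K_{z_j}+\theta r\mathbb B\subset K_{z_j}.$$
So the sets $K_{z_j}$ cover $(1-\theta)W$, and leave uncovered a part of $W$ of volume at most $n\theta\operatorname{vol}W$. Choose $\theta$ to make this at most $\delta/2$.

By (10) and Chebyshev's inequality, there is $B=B(n,\Lambda_0,\delta)$ such that $|\log u-a|\le B$ on $S_{3/4}$ outside a set of mass at most $\delta$. That set cannot contain the set in (8). Hence $a\le B+\log(12u(x_0))$, and (11) holds with $A=12e^{2B}$.

*Step 5: the Green function $G$ of $S$ is bounded below.* Let $z\in S_{1/2}$. The function $(\frac34-f)/n$ solves $-Lv=1$ in $S_{3/4}$ with zero boundary values. Therefore
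$$\int_{S_{3/4}}G(z,\cdot)\,d\mu\ge\frac1{4n}.$$
Put $\gamma=1/(8n\mu(S))$. By (2) and Hölder's inequality,
$$\mu\{x\in S_{3/4}\mid G(z,x)>\gamma\}\ge\delta_0$$
for some $\delta_0=\delta_0(n)>0$.

Let $\phi$ be smooth, concave and nondecreasing, with $\phi(s)=s$ for $s\le\gamma$ and $\phi$ constant for large $s$. Then $\phi(G(z,\cdot))$ is a nonnegative supersolution in $C^2(\operatorname{cl}S)$. Applying (11) to it with $\delta=\delta_0/2$ gives $\gamma\le A\,G(z,x_0)$. By symmetry,
$$G(x_0,z)\ge1/C\qquad\text{for all }z\in S_{1/2}.\tag{12}$$

*Step 6: conclusion.* Let $h\ge0$ be smooth and compactly supported in $S_{1/2}$, with $\|h\|_{L^n(\mu)}\le1$. Solve $-Lv=h$ in $S$ with zero boundary values. By (2), $v\le C$. By (12), $v\le CG(x_0,\cdot)$ on $\operatorname{cl}S_{1/2}$, and the maximum principle extends this inequality to $S$.

Both functions vanish on $\partial S$. So their inward conormal derivatives, taken with respect to $\operatorname{cof}Hf$, satisfy $\partial_Nv\le C\,\partial_NG(x_0,\cdot)$. Green's formula gives
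$$\begin{aligned}\int_Suh\,d\mu&=\int_Sv\,(-Lu)\,d\mu+\int_{\partial S}u\,\partial_Nv\\&\le C\Big(\int_SG(x_0,\cdot)(-Lu)\,d\mu+\int_{\partial S}u\,\partial_NG(x_0,\cdot)\Big)=Cu(x_0).\end{aligned}$$
Taking the supremum over $h$ and the infimum over $x_0$ proves the theorem. ∎

**Corollary 4.5** *Let $f$, $S$ and $S'$ be as in Theorem 4.4. There is $c=c(n,\Lambda_0)\in(0,\frac12]$ such that every $u\in C^2(\operatorname{cl}S)$ with $Lu=0$ satisfies*
$$\operatorname{osc}_{S'}u\le(1-c)\operatorname{osc}_Su.\tag{13}$$
*Consequently, if $f$ is smooth with positive definite Hessian on $\mathbb R^n$ and $\liminf_{t\to\infty}\Lambda(y,t)<\infty$ for some $y\in Y$, then every bounded $C^2$ solution of $Lu=0$ on $\mathbb R^n$ is constant.*

**Proof.** By Hölder's inequality, Theorem 4.4 also holds with exponent $1$. Apply it to $u-\inf_Su$ and to $\sup_Su-u$, and add. This gives $\operatorname{osc}_Su\le C(\operatorname{osc}_Su-\operatorname{osc}_{S'}u)$, which is (13). Letting $t\to\infty$ along a sequence on which $\Lambda(y,t)$ is bounded yields $\operatorname{osc}_{\mathbb R^n}u\le(1-c)\operatorname{osc}_{\mathbb R^n}u$. ∎

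The condition at infinity holds whenever $f(x)/|x|^q$ lies between two positive constants for large $|x|$, for some $q\ge1$. Indeed, for large $t$ we then have $|x|\le Ct^{1/q}$ and $|\nabla f(x)|\le Ct^{1-1/q}$ on $S(0,t)$. So the Liouville property follows from the growth of $f$ alone, with no bounds on $\det Hf$.

Combining (13) with Theorem 4.3 removes the assumption on $\Lambda$, at the price of an exceptional set. Example 3.3 shows that some exceptional set is necessary.

**Theorem 4.6** *For every $\varepsilon>0$ there is $\alpha=\alpha(n,\varepsilon)>0$ with the following property. Let $f:\mathbb R^n\to\mathbb R$ be convex with $\operatorname{vol}Y<\infty$, and let $0<t<T$. There is a set $E\subset Y$, depending only on $f,t,T,\varepsilon$, with $\operatorname{vol}E\le\varepsilon\operatorname{vol}Y$, such that*
$$\operatorname{osc}_{S(y,t)}u\le2\,(t/T)^\alpha\operatorname{osc}_{S(y,T)}u$$
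*whenever $y\in Y\setminus E$, $f$ is regular on $S(y,T)$, and $u\in C^2(\operatorname{cl}S(y,T))$ satisfies $Lu=0$.*

**Proof.** By Theorem 4.3, there is $\Lambda_0=\Lambda_0(n,\varepsilon)$ such that
$$\operatorname{vol}\{y\in Y\mid\Lambda(y,s)>\Lambda_0\}\le\tfrac\varepsilon2\operatorname{vol}Y\qquad\text{for every }s>0.$$
Let $J=\lfloor\log_2(T/t)\rfloor$. Let $E$ consist of those $y$ for which $\Lambda(y,2^{-j}T)>\Lambda_0$ for more than half of the indices $0\le j<J$. Markov's inequality gives $\operatorname{vol}E\le\varepsilon\operatorname{vol}Y$.

For $y\notin E$, inequality (13) applies at no fewer than $J/2$ of these heights. At the others, halving the height does not increase the oscillation. Define $\alpha\in(0,\frac12]$ by $2^{-2\alpha}=1-c$. The oscillation is then reduced by a factor of at most $2^{-\alpha J}\le2(t/T)^\alpha$. ∎

We conclude with second derivatives. Let $H_fu$ be as in Example 3.6, and let $|\cdot|$ denote the Frobenius norm.

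**Theorem 4.7** *Let $\Omega$ be a bounded convex domain with smooth boundary, and let $f$ be regular on $\Omega$. Then for all $u\in W^{2,2}(\Omega)\cap W_0^{1,2}(\Omega)$, $\lambda>0$ and $1<p\le2$,*
$$\mu\{x\in\Omega\mid|H_fu|>\lambda\}\le\frac2\lambda\int_\Omega|Lu|\,d\mu,\qquad\|H_fu\|_{L^p(\mu)}\le C(p)\|Lu\|_{L^p(\mu)}.$$
*The constant $C(p)$ does not depend on $f$, $\Omega$ or $n$.*

By Example 3.6, the second estimate does not extend to any $p>2$. The case $p=2$ is a form of the Miranda–Talenti inequality, related to the Bochner formula in [16]. For $p<2$, an obstacle problem replaces the Calderón–Zygmund decomposition. This is partial balayage, a device used for the Riesz transforms in [17].

**Proof.** First let $u$ be smooth up to the boundary, and put $P=\frac d{ds}\operatorname{cof}(Hf+sHu)\big|_{s=0}$. This matrix field is divergence free, and
$$\operatorname{tr}(P\,Hu)=\frac{d^2}{ds^2}\det(Hf+sHu)\Big|_{s=0}=\big((Lu)^2-|H_fu|^2\big)\det Hf.$$
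Let $e$ be the outer unit normal and $\mathrm{II}\ge0$ the second fundamental form of $\partial\Omega$. A subscript $T$ denotes restriction of a quadratic form to the tangent space. On $\partial\Omega$ we have $\nabla u=u_e\,e$ and $(Hu)_T=u_e\mathrm{II}$. Also, $(\operatorname{cof}A)e\cdot e=\det A_T$ for symmetric $A$. The divergence theorem gives
$$\int_\Omega\big((Lu)^2-|H_fu|^2\big)d\mu=\int_{\partial\Omega}u_e\,Pe\cdot e=\int_{\partial\Omega}u_e^2\operatorname{tr}\big(\operatorname{cof}((Hf)_T)\,\mathrm{II}\big)\ge0.$$
Approximating $Lu$ in $L^2$ by smooth functions and solving the Dirichlet problem, we obtain for all admissible $u$
$$\|H_fu\|_{L^2(\mu)}\le\|Lu\|_{L^2(\mu)}.\tag{14}$$

By the same approximation, it suffices to prove the weak type bound when $g=-Lu$ is bounded. Let $g_\pm$ be its positive and negative parts. Let $w_\pm$ solve the obstacle problems with data $g_\pm-\lambda$, and put $h_\pm=g_\pm+Lw_\pm$.

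Almost everywhere, $h_\pm\le\lambda$, with equality on $\{w_\pm>0\}$. Almost everywhere on $\{w_\pm=0\}$ we have $Hw_\pm=0$, and so $h_\pm=g_\pm$. Thus $0\le h_\pm\le\lambda$. Since $w_\pm$ is nonnegative and vanishes on $\partial\Omega$, the divergence theorem gives $\int Lw_\pm\,d\mu\le0$. Hence
$$\lambda\,\mu\{w_\pm>0\}\le\int h_\pm\,d\mu\le\int g_\pm\,d\mu .$$

The function $v=u-w_++w_-$ satisfies $-Lv=h_+-h_-$. Moreover, $Hv=Hu$ outside a set of mass at most $\|g\|_{L^1(\mu)}/\lambda$. By (14),
$$\mu\{|H_fv|>\lambda\}\le\lambda^{-2}\int(h_+-h_-)^2d\mu\le\lambda^{-1}\|g\|_{L^1(\mu)}.$$
This proves the weak type bound. Marcinkiewicz interpolation between it and (14), for the sublinear map $g\mapsto|H_fu|$, gives the $L^p$ bound. ∎
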